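# ASYMPTOTIC NORMALITY OF THE $L_p$ ERROR OF A SERIES DENSITY ESTIMATE IN A GENERAL ORTHONORMAL BASIS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f_n$ be the estimate of a density $f$ formed from $n$ observations and the members $\phi_0,\dots,\phi_{q_n}$ of a complete orthonormal basis, where $q_n\to\infty$. Suppose that $f$ is bounded and that $\sum_{k\le q_n}\phi_k^2(X)$ satisfies a Lindeberg condition. We prove that, for $1\le p<2$, $\sqrt n$ times the centered $L_p$ error over a set of finite measure on which $f>0$ is asymptotically Gaussian, possibly degenerate. No localization or other structure of the basis is needed. If the interval, the basis and $f$ are bounded, $f$ is positive and the bias does not dominate, then the standardized error (its $p$th power for $p\ge2$) tends to $N(0,1)$ for every $1\le p<\infty$ whenever $q_n=o(n)$.

For the trigonometric basis with $q_n=o(n)$, the centered deviation $\sqrt n\int|f_n-\mathrm Ef_n|$ has the same normal limit for all positive densities in $L\log^2L$. The factor $\log^2$ cannot be lowered, and a gap in the support of a bounded density can make the limit non-normal. For the Hermite basis, a bounded compactly supported density and $q_n=o(n^2)$, the deviation fluctuates on the scale $\log q_n$ and has a Rayleigh limit.

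## 1. Introduction

Consider a random sample $X_1,\dots,X_n$ from a density $f$ on an interval $I$, and a complete orthonormal basis $\{\phi_k:k\ge0\}$ of $L_2(I)$. The orthogonal series estimate of $f$ is

$$f_n(x)=\frac1n\sum_{j=1}^nK_n(x,X_j),\qquad K_n(x,y)=\sum_{k=0}^{q_n}\phi_k(x)\phi_k(y).\tag{1}$$

Ghorai [10] proved that $\int(f_n-f)^2$ is asymptotically normal when the moments $\mathrm E\phi_k^4(X)$ are bounded, the bias is negligible and $q_n=O(n^\delta)$ with $\delta<1/3$. He assumed nothing about the shape of $K_n$. His proof, like the later one of Hall [12] for kernel estimates, depends on expanding the square. We ask whether this freedom in the choice of basis survives for other global errors. The main case is $\int|f_n-f|$, which measures the error in estimated probabilities.

The question of the limit law of the $L_1$ error of a density estimate was raised by Devroye and Györfi [8]. Central limit theorems are known for histograms (Berlinet, Devroye and Györfi [2]) and for kernel estimates (Csörgő and Horváth [7]; Giné, Mason and Zaitsev [11]; Zaitsev [15]). See also Beirlant and Mason [1]. These proofs use the fact that, after Poissonization or Gaussian approximation, the values of the estimate at distant points are independent.

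A series estimate need not have this property. Even the usual bound $n\operatorname{Var}\int|f_n-f|\le C\,\mathrm E(\int|K_n(x,X)|dx)^2$ diverges for the trigonometric basis. We know of no earlier limit law for the $L_1$ error in that basis.

Theorems 2 and 3 below show that orthonormality and completeness can replace localization. Theorems 4 and 5 determine the limit laws for trigonometric and Hermite series, the two kinds of example considered in [10]. They differ from the result of [11], where one normal limit serves for every density.

## 2. Notations and assumptions

Write $d=d_n=q_n+1$ and $\kappa_n(x)=K_n(x,x)$, and let $P_n$ be the projection with kernel $K_n$. Thus $\int K_n(x,y)^2dx=\kappa_n(y)$ and $K_n(x,y)^2\le\kappa_n(x)\kappa_n(y)$.

Fix a Borel set $D\subset I$ with Lebesgue measure $0<|D|<\infty$. The norm of $L_p(D)$ is $\|\cdot\|_p$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(D)$. Functions on $D$ are extended by zero. Let $\mathcal B=\{h\in L_2(D):|h|\le1\}$. Positive constants $c,C$ do not depend on $n$. On $D$ define

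$$\xi_j=\frac{K_n(\cdot,X_j)-\mathrm Ef_n}{\sqrt n},\qquad S_k=\sum_{j\le k}\xi_j,\qquad S=S_n,\qquad Y=S+b_n,\qquad J_n=\|Y\|_p .$$

Here $b_n\in L_p(D)$ is any non-random function. The choice $b_n=\sqrt n(\mathrm Ef_n-f)$ gives $J_n=\sqrt n\|f_n-f\|_p$, and $b_n=0$ gives $J_n=\sqrt n\|f_n-\mathrm Ef_n\|_p$.

Let $X,X',X_1',X_2',\dots$ be further independent observations. A superscript $(j)$ means that $X_j$ is replaced by $X_j'$. Put $\Delta_j=\xi_j-\xi_j^{(j)}$, $\mathcal F_k=\sigma(X_1,\dots,X_k)$, and

$$\Gamma_n(h)=\{\operatorname{Var}[P_nh(X)]\}^{1/2}=\{n\,\mathrm E\langle\xi_1,h\rangle^2\}^{1/2}.$$

For an $\mathcal F_n$-measurable element $g$ of $L_2(D)$ with $\mathrm E\|g\|^2<\infty$, define

$$g_k=\mathrm E(g\mid\mathcal F_k),\qquad M_n(g)=\sum_{j=1}^n\langle\xi_j,g_{j-1}\rangle .$$

This is a sum of martingale differences. It is linear in $g$, and

$$\mathrm EM_n(g)^2=\frac1n\sum_{k=0}^{n-1}\mathrm E\,\Gamma_n(g_k)^2\le(\sup f)\,\mathrm E\|g\|^2.\tag{2}$$

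Each result will specify which of the following assumptions it uses.

**(A1)** $q_n\to\infty$, and $\mathrm E[\kappa_n(X);\,\kappa_n(X)>\varepsilon n]\to0$ for every $\varepsilon>0$.

**(A2)** $f>0$ a.e. on $D$, and $\eta(L)=\sup_n\sup_{h\in\mathcal B}\int_{\{f>L\}}(P_nh)^2f\to0$ as $L\to\infty$.

**(A3)** $D=I$ is bounded, and the functions $\kappa_n/d_n$ are uniformly integrable.

**(A4)** $\|b_n\|^2=O(d_n)$.

*Remark.* Let $q_n\to\infty$. If $\sup\kappa_n=O(q_n)$, as for every uniformly bounded basis, then (A1) holds for $q_n=o(n)$. Under the moment condition of [10] it holds for $q_n=o(\sqrt n)$, because $\mathrm E\kappa_n^2(X)=O(q_n^2)$. The condition on $\eta$ is automatic when $f$ is bounded. For the error $f_n-f$, (A4) reads $n\sum_{k>q_n}a_k^2=O(q_n)$, where $a_k=\mathrm E\phi_k(X)$. It allows the squared bias to have the same order as the variance.

We record two consequences. Assumption (A1) gives $\mathrm E\kappa_n(X)=o(n)$. Since $\sqrt n\|\xi_1\|\le\kappa_n(X_1)^{1/2}+(\mathrm E\kappa_n(X))^{1/2}$, it also gives

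$$n\,\mathrm E[\|\xi_1\|^2;\|\xi_1\|>\varepsilon]\to0,\qquad n\,\mathrm E[\|\Delta_1\|^2;\|\Delta_1\|>\varepsilon]\to0 .\tag{3}$$

For $h,h'\in\mathcal B$ and every $L$,

$$\int\{P_n(h-h')\}^2f\le L\|h-h'\|^2+4\eta(L).\tag{4}$$

So under (A2) the seminorms $\Gamma_n$ are uniformly bounded and uniformly equicontinuous on $(\mathcal B,\|\cdot\|)$.

## 3. Results

**DEFINITION 1.** Let $g$ be as in Section 2. It is a *gradient* of a square integrable statistic $T$ if $T-T^{(j)}\le\langle\Delta_j,g\rangle$ for every $j$. It is *monotone* if $g(x)=\gamma_n(x,S(x))$, where $\gamma_n$ is non-random, measurable and non-decreasing in its second argument.

If $T$ is a convex function of $S$, a subgradient at $S$ satisfies the required inequality. For example, $\operatorname{sgn}Y$ is a monotone gradient of $\|Y\|_1$.

**LEMMA 1.** *If $g$ is a gradient of $T$, then*

$$\mathrm E\{T-\mathrm ET-M_n(g)\}^2\le\sum_{j=1}^n\mathrm E\big[\|\Delta_j\|^2\|g_j-g_{j-1}\|^2\big].\tag{5}$$

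*The right side tends to zero if (A1) holds and $\|g\|\le C$. It also does so if $\sup\kappa_n=o(n)$ and $\mathrm E\|g\|^2\le C$.*

PROOF. Let $T_j=\mathrm E(T\mid\mathcal F_j)$ and $r_j=T_j-T_{j-1}-\langle\xi_j,g_{j-1}\rangle$. The left side of (5) is $\sum\mathrm Er_j^2$. Conditioning the gradient inequality on $X_1,\dots,X_j,X_j'$ gives $T_j-T_j^{(j)}\le\langle\Delta_j,g_j\rangle$. Hence

$$r_j-r_j^{(j)}\le\langle\Delta_j,g_j-g_{j-1}\rangle .$$

Given $\mathcal F_{j-1}$, the variables $r_j$ and $r_j^{(j)}$ are independent, identically distributed and centered. So $\mathrm Er_j^2=\mathrm E(r_j-r_j^{(j)})_+^2$, and (5) follows.

Since $g_j$ is a martingale, $\sum\mathrm E\|g_j-g_{j-1}\|^2\le\mathrm E\|g\|^2$. In the first case the right side of (5) is therefore at most $C\varepsilon^2+Cn\,\mathrm E[\|\Delta_1\|^2;\|\Delta_1\|>\varepsilon]$, and (3) applies. In the second it is at most $C\sup\kappa_n/n$. ∎

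Lemma 1 is an approximate discrete form of Clark's formula [5]. Its one-step estimate is the familiar argument for the convex Poincaré inequality ([3], Chapter 3). Courtade [6] makes a related use of the variance of a gradient for convolutions.

It remains to show that the conditional variance of $M_n(g)$ is nearly constant. Put

$$V_n(x,m)=n\,\mathrm E\min\{1,\Delta_1(x)^2/m^2\}.$$

Esseen's concentration inequality [9] states that, with an absolute constant $C$,

$$\sup_t\mathrm P(|S(x)-t|\le m)\le C\,V_n(x,m)^{-1/2}.\tag{6}$$

**LEMMA 2.** *Under (A1) and (A2), $V_n(\cdot,m)\to\infty$ in measure on $D$ for each fixed $m\ge1$.*

**LEMMA 3.** *Assume (A1) and (A2). Let $g$ be monotone with $|\gamma_n|\le1$. Let $\Theta_n$ be convex functions on $\mathcal B$ which are uniformly equicontinuous for $\|\cdot\|$. Then $\max_{k\le n}\operatorname{Var}\Theta_n(g_k)\to0$.*

Both lemmas are proved in the Appendix. Completeness of the basis enters through Lemma 2.

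**DEFINITION 2.** A sequence $T_n$ is *asymptotically Gaussian* if $\operatorname{Var}T_n$ is bounded and the Lévy distance between the law of $T_n-\mathrm ET_n$ and $N(0,\operatorname{Var}T_n)$ tends to zero.

A sequence $T_n$ has this property if, for every $\varepsilon>0$, there is a sequence $T_n'$ with the property and with $\limsup\operatorname{Var}(T_n-T_n')\le\varepsilon$. We use the martingale central limit theorem in the following form ([13], Section 3.2).

**THEOREM 1.** *Let $W_{nj}$, $1\le j\le n$, be square integrable martingale differences for $\{\mathcal F_j\}$. Suppose that $\sum_j\mathrm E(W_{nj}^2\mid\mathcal F_{j-1})$ tends in probability to a constant $v\ge0$, and that $\sum_j\mathrm E[W_{nj}^2;|W_{nj}|>\varepsilon]\to0$ for all $\varepsilon>0$. Then $\sum_jW_{nj}\xrightarrow{\mathcal L}N(0,v)$.*

The next two theorems are the main results.

**THEOREM 2.** *Assume (A1) and (A2). Let $p=1$, or let $1<p<2$ and $f$ be bounded. Then $J_n$ is asymptotically Gaussian for every choice of $b_n$. In particular this holds for $\sqrt n\|f_n-f\|_p$.*

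PROOF. *Step 1.* Let $g$ be monotone with $|\gamma_n|\le1$, and put $W_{nj}=\langle\xi_j,g_{j-1}\rangle$. Since $|W_{nj}|\le|D|^{1/2}\|\xi_j\|$, (3) gives the Lindeberg condition. Also

$$\sum_j\mathrm E(W_{nj}^2\mid\mathcal F_{j-1})=\frac1n\sum_{k<n}\Gamma_n(g_k)^2 .$$

This is bounded, and its variance tends to zero by Lemma 3. Apply Theorem 1 along subsequences on which its mean converges. It follows that $M_n(g)$ is asymptotically Gaussian. Taking $g=\operatorname{sgn}Y$ and using Lemma 1 proves the case $p=1$.

*Step 2.* Let $f$ be bounded, and let $g$ be monotone with $\mathrm E\|g\|_r^r\le C$ for some $r>2$. Truncation of $g$ at the levels $\pm a$ preserves monotonicity. By (2) it changes $M_n(g)$ by at most $Ca^{2-r}$ in mean square. So $M_n(g)$ is again asymptotically Gaussian.

*Step 3.* Let $1<p<2$, $r=p/(p-1)>2$ and $\gamma(s)=|s|^{p-1}\operatorname{sgn}s$. The function $g=\gamma(Y/J_n)$, taken to be zero if $J_n=0$, is a gradient of $J_n$, and $\|g\|\le C\|g\|_r\le C$. By Lemma 1 and (2), $J_n-\mathrm EJ_n-M_n(g)\to0$ in mean square and $\operatorname{Var}J_n\le C$.

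Lemma 2 and (6) show that $c_n=\mathrm EJ_n\to\infty$. Hence $J_n/c_n\to1$ in mean square. The function

$$g^\circ=\gamma(Y/c_n)\tag{7}$$

is monotone and equals $(J_n/c_n)^{p-1}g$. Therefore $\mathrm E\|g-g^\circ\|^2\to0$ and $\mathrm E\|g^\circ\|_r^r=\mathrm E(J_n/c_n)^p\le C$. By (2), $J_n-\mathrm EJ_n-M_n(g^\circ)\to0$ in mean square, and Step 2 finishes the proof. ∎

Theorem 2 permits the variance to tend to zero. Assumptions (A3) and (A4) exclude this.

**THEOREM 3.** *Let $f$ be bounded and assume (A1)–(A4).*

(i) *If $1\le p<2$, then $\operatorname{Var}J_n$ is eventually bounded away from $0$ and $\infty$, and*

$$\frac{J_n-\mathrm EJ_n}{(\operatorname{Var}J_n)^{1/2}}\xrightarrow{\mathcal L}N(0,1).$$

(ii) *If $2\le p<\infty$, $\sup\kappa_n=O(q_n)$, $q_n=o(n)$ and $\|b_n\|_{2p}=O(\sqrt{q_n})$, then the same conclusions hold for $d_n^{-(p-1)/2}J_n^p$.*

PROOF. In case (i) let $T=J_n$ and define $g^\circ$ by (7). Then $c_n\le C(\mathrm E\|Y\|^2)^{1/2}\le C\sqrt d$.

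In case (ii) take $c_n=\sqrt d$ in (7), so that $g^\circ$ is a gradient of $T=J_n^p/(pc_n^{p-1})$. We have $|\xi_j(x)|\le Cd/\sqrt n$ and $\mathrm ES(x)^2\le Cd$. Rosenthal's inequality gives

$$\mathrm E|S(x)|^{2p}\le C\{d^p+(d^2/n)^{p-1}d\}\le Cd^p .$$

Hence $\mathrm E\|g^\circ\|_r^r\le C$ for $r=2p/(p-1)>2$, and Lemma 1 and Step 2 apply.

In both cases $T$ is asymptotically Gaussian and $\operatorname{Var}T=\mathrm EM_n(g^\circ)^2+o(1)$. We must bound this from below.

The covariance operator of $S$ has at most $d$ non-zero eigenvalues $\lambda_l$, with orthonormal eigenfunctions $u_l$. Put $Q_k^2=\sum_l\langle S_k,u_l\rangle^2/\lambda_l$. Then $|\langle h,S_k\rangle|\le\Gamma_n(h)Q_k$ and $\mathrm EQ_k^2\le kd/n$. By symmetry in the observations, $\mathrm E\langle g_k^\circ,S_k\rangle=(k/n)\mathrm E\langle g^\circ,S\rangle$. The Schwarz inequality and (2) now give

$$\mathrm EM_n(g^\circ)^2\ge\frac{n-1}{2nd}\,\{\mathrm E\langle g^\circ,S\rangle\}^2 .\tag{8}$$

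Let $\sigma^2(x)=\mathrm ES(x)^2\le C\kappa_n(x)$. We have $\int\sigma^2=\int\kappa_nf-\|P_nf\|^2$. This is eventually at least $cd$, because the $\kappa_n/d$ are uniformly integrable densities and $f>0$ a.e. The functions $\sigma^2/d$ are also uniformly integrable. By (A4) and Markov's inequality, there are therefore $c,a>0$ such that, for large $n$,

$$E_n=\{x:\ \sigma^2(x)\ge cd,\ \ \kappa_n(x)\le ad,\ \ b_n(x)^2\le ad\}$$

has measure at least $c$. By (A1), if $\varepsilon_n\to0$ slowly enough,

$$\int_{E_n}\mathrm E[K_n(x,X)^2;\ K_n(x,X)^2>\varepsilon_nnd]\,dx\le\mathrm E[\kappa_n(X);\ \kappa_n(X)>\varepsilon_nn/a]\to0 .$$

Remove from $E_n$ the set, of measure $o(1)$, on which the integrand exceeds $1$. Lindeberg's theorem then gives $S(x_n)/\sigma(x_n)\xrightarrow{\mathcal L}N(0,1)$ for every sequence $x_n\in E_n$. So, uniformly in $x\in E_n$, the event

$$|S(x)|\ge2\sqrt{ad},\qquad S(x)b_n(x)\le0$$

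has probability bounded away from zero. The variable $S\{\gamma(S+b_n)-\gamma(b_n)\}$ is always non-negative, and is at least $(ad)^{p/2}$ on this event. Since $\mathrm ES=0$,

$$\mathrm E\langle g^\circ,S\rangle\ge c\,d^{p/2}c_n^{1-p}\ge c\sqrt d .$$

Together with (8) this proves the theorem. ∎

The proof shows that the integrated variance of $f_n$ has order $q_n/n$. Thus for uniformly bounded bases the restriction $q_n=o(n)$ is one that mean square consistency already imposes. Theorem 3 applies, for instance, to the cosine and Walsh systems arranged in any order.

The following examples identify a limit explicitly, and show why conditions on $f$ and $D$ are needed. In both,

$$H_n=\sqrt n\int_I|f_n-\mathrm Ef_n| .$$

***Example 1.*** Regard $I=[0,1)$ as a circle, with the basis $1,\sqrt2\cos2\pi x,\sqrt2\sin2\pi x,\dots$. Call $d_n$ *admissible* if it is odd, $d_n\to\infty$ and $d_n/n\to0$. Then $K_n(x,y)=\sin\pi d(x-y)/\sin\pi(x-y)$ and $\kappa_n=d$, so (A1) holds. Put $\rho(s)=\sin(\pi s)/(\pi s)$ and

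$$\tau^2=\frac2\pi\int_{-\infty}^\infty\Big\{\rho\arcsin\rho+\sqrt{1-\rho^2}-1\Big\}\,ds\approx0.34 .$$

This is the expression found in [11] for compactly supported kernels, evaluated at the non-integrable kernel $\rho$.

**LEMMA 4.** *Let $d_n$ be admissible, $\int f\log^2(1+f)<\infty$, $D=\{f>0\}$, $\|b_n\|_1=o(\sqrt d)$ and $g=\operatorname{sgn}Y$. Then (A2) holds and $\mathrm EM_n(g)^2\to\tau^2$. For any uniformly bounded non-random functions $\ell_n$,*

$$\max_{k\le n}\mathrm E\Big(\int\ell_nf\,P_ng_k\Big)^2\to0.\tag{9}$$

The proof is in the Appendix.

**THEOREM 4.** (i) *Let $d_n$ be admissible, $f>0$ a.e. and $\int f\log^2(1+f)<\infty$. Then $H_n-\mathrm EH_n\xrightarrow{\mathcal L}N(0,\tau^2)$ and $\operatorname{Var}H_n\to\tau^2$. The same holds for $\sqrt n\int|f_n-f|$ if $\int|\mathrm Ef_n-f|=o(\sqrt{d_n/n})$.*

(ii) *Let $d_n$ be admissible. Let $f$ be bounded, zero on a non-empty finite union $O$ of open arcs, and positive a.e. elsewhere. Let $Z$ be the centered circular complex Gaussian process on $O$ with*

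$$\mathrm EZ(x)\overline{Z(x')}=\int\frac{f(y)\,dy}{\sin\pi(x-y)\sin\pi(x'-y)},$$

*and put $\Lambda=(2/\pi)\int_O|Z|$. Then $H_n-\mathrm EH_n\xrightarrow{\mathcal L}\tau\zeta+\Lambda-\mathrm E\Lambda$, where $\zeta$ is standard normal and independent of $Z$. This limit is not normal.*

(iii) *Let $\varphi\ge0$ be non-decreasing with $\varphi(t)=o(t\log^2t)$ as $t\to\infty$. There are a density $f\ge1/2$ with $\int\varphi(f)<\infty$, an admissible $d_n$, a subsequence $n_i$ and constants $A_i\to\infty$ such that*

$$(H_{n_i}-\mathrm EH_{n_i})/A_i\xrightarrow{\mathcal L}2\pi^{-2}(|\zeta|-\mathrm E|\zeta|).$$

PROOF. Part (i) follows from Theorem 2 and Lemmas 1 and 4.

(ii) Write $S=\sqrt n(f_n-\mathrm Ef_n)$ on all of $I$, and take $D=I\setminus O$. For $x\in O$ we have $S(x)=\operatorname{Im}\{e^{i\pi dx}Z_n(x)\}$, where $Z_n(x)$ is $n^{-1/2}$ times the centered sum of the variables $e^{-i\pi dX_j}/\sin\pi(x-X_j)$. By the Riemann–Lebesgue lemma, the covariances of the real and imaginary parts of $Z_n$ converge to those of $Z$.

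A real linear combination of finitely many of these parts has the form $n^{-1/2}\sum\ell_n(X_j)$, with $\ell_n$ centered and uniformly bounded. Add $n^{-1/2}\ell_n(X_j)$ to $W_{nj}$ in Step 1 of Theorem 2. The cross term in the conditional variance tends to zero by (9). Theorem 1 and Lemmas 1 and 4 show that $\int_D(|S|-\mathrm E|S|)$ and $Z_n$ converge jointly, in finite-dimensional distributions, to the independent pair $\tau\zeta$ and $Z$.

We have $\mathrm E|Z_n(x)|^2\le C/\operatorname{dist}(x,D)$, and the square root of this bound is integrable over $O$. On each compact interval in $O$ we have $\mathrm E|Z_n(x)-Z_n(x')|^2\le C|x-x'|^2$. The same bounds hold for $Z$. So, with an error arbitrarily small in mean square uniformly in $n$, these processes may be replaced in the integrals over $O$ by step functions with fixed nodes. On an interval $U$,

$$\int_U|\operatorname{Im}(e^{i\pi dx}z)|\,dx=|z|\{2|U|/\pi+O(1/d)\}.$$

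Hence $\int_O|S|$ converges to $\Lambda$ jointly with the above, and its mean converges to $\mathrm E\Lambda$.

A centered Gaussian law on $L_1(O)$ charges every ball about zero, and $\mathrm E\Lambda>0$. So $\Lambda$ is not constant. Being non-negative, it is not normal. By Cramér's decomposition theorem, neither is $\tau\zeta+\Lambda$.

(iii) Let $m_0=\nu_0=1$. Define recursively

$$L_i=1+\sum_{1\le l<i}2m_l\nu_l^2,\qquad A_i=i\sqrt{L_i},\qquad m_i=A_i^2/\log^2\nu_i .$$

Here the odd integer $\nu_i\ge2\nu_{i-1}$ is so large that $m_i\le2^{-i-1}m_{i-1}$ and $\nu_i^{-2}\varphi(1+2m_i\nu_i^2)\le2^{-i}$. The hypothesis on $\varphi$ makes this possible. Put

$$f=1-\sum_{i\ge1}m_i+\sum_{i\ge1}2m_i\nu_i^2\,\mathbf 1_{[\nu_i^{-2}/2,\ \nu_i^{-2}]}.$$

This is a density with $f\ge1/2$ and $\int\varphi(f)<\infty$.

Hold $d=\nu_i$ fixed, with kernel $K$ and projection $P$, and let $n\to\infty$. Then $H_n$ converges in law, together with its mean, to $\int|G|$, where

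$$G=\int K(\cdot,y)\,W(dy)-W(I)Pf$$

and $W$ is Gaussian white noise with intensity $f$.

Let $f_*$ be $f$ with the spikes of index $l\ge i$ deleted, so that $1/2\le f_*\le L_i$. The deleted spikes have total mass $\bar m_i\sim m_i$. They lie in $[0,d^{-2}]$, where $|K(x,y)-K(x,0)|\le C$. Also $\int|Pf|\le\sqrt{L_i}+C\bar m_i\log d=o(A_i)$. With a mean error $o(A_i)$, we may therefore replace $\int|G|$ by

$$\int\big|G_*+\zeta\,\bar m_i^{1/2}K(\cdot,0)\big|,\tag{10}$$

where $G_*=\int K(\cdot,y)W_*(dy)$, and $W_*$ has intensity $f_*$ and is independent of $\zeta$.

Given $\zeta$, the variance of (10) is at most $L_i=o(A_i^2)$, by the Gaussian Poincaré inequality. The variance $\sigma^2$ of $G_*(x)$ lies between $d/2$ and $L_id$. For real $v$,

$$(|v|-\sigma)_+\le\mathrm E|G_*(x)+v|-\mathrm E|G_*(x)|\le\min(|v|,v^2/\sigma).$$

With $|x|$ denoting distance from $0$ on the circle,

$$\int_{|x|\le d^{-1/2}}|K(x,0)|\,dx\sim\frac{2}{\pi^2}\log d,\qquad\int_{|x|>d^{-1/2}}K(x,0)^2dx\le C\sqrt d .$$

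So the conditional mean of (10) is

$$\mathrm E\int|G_*|+\{2\pi^{-2}+o(1)\}A_i|\zeta|+O(\sqrt{L_i}+\zeta^2).$$

This gives the stated limit for $\int|G|$ as $i\to\infty$. Finally choose increasing $n_i\ge i\nu_i$ so large that, for $d=\nu_i$, the centered laws of $H_{n_i}$ and $\int|G|$ are within Lévy distance $1/i$. Put $d_n=\nu_i$ for $n_i\le n<n_{i+1}$. ∎

***Example 2.*** Let $I=\mathbb R$ and let the $\phi_k$ be the Hermite functions.

**THEOREM 5.** *Let $f$ be bounded with compact support, and let $q_n\to\infty$ and $q_n=o(n^2)$. Then $\sqrt n\int_{\{f>0\}}|f_n-f|$ is asymptotically Gaussian, but*

$$\frac{H_n-\mathrm EH_n}{\log q_n}\xrightarrow{\mathcal L}\frac{\sqrt2}{\pi^2}\Big(\sqrt{\zeta_1^2+\zeta_2^2}-\sqrt{\pi/2}\Big),$$

*where $\zeta_1,\zeta_2$ are independent standard normal variables.*

PROOF. Let $f$ vanish outside $[-a,a]$. Put $q=q_n$ and $\omega=\sqrt{2q+2}$, and write $\phi_q+i\phi_{q+1}=re^{i\theta}$ with $r>0$. The relations $\phi_q'=x\phi_q-\omega\phi_{q+1}$ and $\phi_{q+1}'=\omega\phi_q-x\phi_{q+1}$ give

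$$\theta'=\omega-x\sin2\theta,\qquad(r^2\theta')'=-r^2\sin2\theta .$$

For $|x|\le\omega/2$ it follows that $|(\log r^2\theta')'|\le2/\omega$, and hence

$$\theta'(x)/\omega=1+O(|x|/\omega),\qquad r(x)/r(0)=1+O(|x|/\omega).\tag{11}$$

Stirling's formula gives $r(0)^2\sim2/(\pi\omega)$. Since $\int r^2=2$, the Schwarz inequality gives

$$\int_{|x|>\omega/2}\frac{r(x)}{|x|}\,dx\le Cr(0).\tag{12}$$

The Christoffel–Darboux formula reads

$$K_n(x,y)=\frac{\omega\,r(x)r(y)\sin\{\theta(x)-\theta(y)\}}{2(x-y)}.$$

Thus $\kappa_n\le C\omega=o(n)$ on $[-a,a]$. So (A1) holds, and Theorem 2 gives the first assertion. Lemma 1 and (2) do not require positivity of $f$, and they show that the part of $H_n$ from $[-2a,2a]$ has bounded variance.

For $|x|>2a$, replace $1/(x-y)$ by $1/x$. The error is $O(x^{-2})$, so by (11) and (12) this changes $H_n$ by $O(1)$ in mean. The part of $H_n$ from $|x|>2a$ becomes

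$$\frac{\omega r(0)^2}{2}\,|\beta_n|\int_{|x|>2a}\frac{r(x)}{r(0)}\,|\sin\{\theta(x)+\arg\beta_n\}|\,\frac{dx}{|x|},$$

where $\beta_n$ is $n^{-1/2}$ times the centered sum of the variables $e^{-i\theta(X_j)}r(X_j)/r(0)$.

By (11) and (12), restricting the integral to $|x|\le\omega/2$ and replacing $r/r(0)$ by $\theta'/\omega$ changes it by $O(1)$. The function $|\sin|-2/\pi$ has a bounded primitive. Integration by parts therefore shows that the integral equals $(4/\pi)\log\omega+O(1)$, uniformly in $\arg\beta_n$.

Similarly, (11) and integration by parts give $\int he^{il\theta}\to0$ for $l=1,2$ and smooth compactly supported $h$. By approximation this holds for $h=f$. Hence $\beta_n\xrightarrow{\mathcal L}(\zeta_1+i\zeta_2)/\sqrt2$, with bounded second moments. Since $\omega r(0)^2/2\to1/\pi$ and $\log\omega\sim\frac12\log q$, the theorem follows. ∎

The same Rayleigh limit holds for $\sqrt n\int_{\mathbb R}|f_n-f|$ whenever $\sqrt n\int|\mathrm Ef_n-f|=o(\log q_n)$. An example is a compactly supported $C^\infty$ density with $q_n\sim n^{1/4}$. In that case the quadratic error is asymptotically normal by [10], while the $L_1$ error over the line is not.

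## Appendix

PROOF OF LEMMA 2. Since $V_n(x,m)\ge V_n(x,1)/m^2$, we may take $m=1$. Fix $A$ and let $E_n=\{x\in D:V_n(x,1)\le A\}$. Put $k_x=K_n(x,X)-K_n(x,X')$, so that $V_n(x,1)=\mathrm E\min(n,k_x^2)$.

Compose the Rademacher functions with the distribution function of $X$. This gives functions $e_1,e_2,\dots$ with values $\pm1$ such that the $e_l(X)$ are centered and orthonormal. For fixed $l$,

$$\int_{E_n}e_l(x)\,\mathrm E[k_xe_l(X)]\,dx=\int e_lf\,P_n(e_l\mathbf 1_{E_n})=\int_{E_n}f+o(1).\tag{a1}$$

To see the last equality, split $f$ at a level $L$. By completeness, $P_n(e_lf\mathbf 1_{\{f\le L\}})\to e_lf\mathbf 1_{\{f\le L\}}$ in $L_2(I)$. The set $\{f>L\}$ contributes at most $\eta(L)^{1/2}$ to the middle integral. Now let $L\to\infty$.

For $x\in E_n$ we have $\mathrm P(k_x^2>n)\le A/n$. Since $\int\mathrm Ek_x^2\,dx\le2\mathrm E\kappa_n(X)=o(n)$,

$$\int_{E_n}\mathrm E[|k_x|;\,k_x^2>n]\,dx\le\{2A|D|\,\mathrm E\kappa_n(X)/n\}^{1/2}\to0 .$$

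So (a1) remains true with $k_x$ replaced by $\bar k_x=k_x\mathbf 1_{\{k_x^2\le n\}}$. On $E_n$ we have $\mathrm E\bar k_x^2\le A$, and Bessel's inequality gives

$$\sum_{l=1}^r|\mathrm E[\bar k_xe_l(X)]|\le\sqrt{rA}.$$

Summing (a1) over $l\le r$, we obtain $r\limsup\int_{E_n}f\le|D|\sqrt{rA}$. As $r$ is arbitrary, $\int_{E_n}f\to0$. Since $f>0$ a.e. on $D$ and $|D|<\infty$, it follows that $|E_n|\to0$. ∎

PROOF OF LEMMA 3. We smooth both $g$ and $\Theta_n$, and then apply the Efron–Stein inequality. Its use to control the variance term in a normal approximation follows Chatterjee [4]. Fix $A,R\ge1$.

*Smoothing $g$.* By Lemma 2 there are $m_n\to\infty$ such that $D_n=\{x\in D:V_n(x,m_n)\ge A\}$ satisfies $|D\setminus D_n|\to0$. The function $V_n(x,\cdot)$ is continuous and decreases to zero. For $x\in D_n$, let $m(x)\ge m_n$ be the largest solution of $V_n(x,m)=A$.

Take a smooth probability density $w$ supported by $[-1,1]$, and put

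$$\tilde g(x)=\int\gamma_n\big(x,S(x)+m(x)t\big)w(t)\,dt\quad(x\in D_n),\qquad\tilde g=0\ \text{ off }D_n .$$

On $D_n$, the difference $|g-\tilde g|$ is at most the increment of $\gamma_n(x,\cdot)$ over $[S-m,S+m]$. The total increment is at most $2$. So (6) gives $\mathrm E|g(x)-\tilde g(x)|\le CA^{-1/2}$, and

$$\max_k\mathrm E\|g_k-\tilde g_k\|^2\le\mathrm E\|g-\tilde g\|^2\le CA^{-1/2}+o(1).\tag{a2}$$

By independence, $\tilde g_k(x)=\beta(x,S_k(x))$ for a non-random function $\beta$ which vanishes off $D_n$. Its derivatives in the second argument satisfy

$$|\beta|\le1,\qquad|\beta'|\le C/m(x),\qquad|\beta''|\le C/m(x)^2 .\tag{a3}$$

*Smoothing $\Theta_n$.* We use Moreau's envelope [14],

$$\Phi(v)=\min_{h\in\mathcal B}\{\Theta_n(h)+R\|v-h\|^2\}.$$

It is convex and differentiable on $L_2(D)$, with $\nabla\Phi(v)=2R(v-h_v)$, where $h_v$ is the minimizer. Moreover

$$0\le\Phi(v+e)-\Phi(v)-\langle\nabla\Phi(v),e\rangle\le R\|e\|^2.\tag{a4}$$

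For $v\in\mathcal B$ we have the pointwise bound $|\nabla\Phi(v)|\le4R$. The oscillations of the $\Theta_n$ on $\mathcal B$ are uniformly bounded, so $\|v-h_v\|^2\le C/R$. Also $0\le\Theta_n(v)-\Phi(v)\le\Theta_n(v)-\Theta_n(h_v)$. By equicontinuity,

$$\sup_n\sup_{\mathcal B}|\Theta_n-\Phi|\to0\quad\text{as }R\to\infty .\tag{a5}$$

*The variance of $U=\Phi(\tilde g_k)$.* Fix $j\le k$. Put $e=\tilde g_k-\tilde g_k^{(j)}$ and $z=\mathbf 1_{D_n}\min(1,|\Delta_j|/m)$. By (a3),

$$e^2\le Cz^2\le\frac{Cz|\Delta_j|}{m_n},\qquad\big|e-\beta'(\cdot,S_k^{(j)})\Delta_j\big|\le\frac{Cz|\Delta_j|}{m_n}.$$

Let $v=\beta'(\cdot,S_k^{(j)})\,\nabla\Phi(\tilde g_k^{(j)})$. It does not depend on $X_j$, and $|v|\le CR/m_n$. By (a4),

$$\big|U-U^{(j)}-\langle\Delta_j,v\rangle\big|\le CR\,\|z\|\,\|\Delta_j\|/m_n .\tag{a6}$$

The Efron–Stein inequality ([3], Section 3.1) gives $\operatorname{Var}U\le\sum_{j\le k}\mathrm E(U-U_j)^2$ whenever $U_j$ is a square integrable function of $X_j'$ and of the $X_i$ with $i\ne j$. Choose $U_j=U^{(j)}-\langle\xi_j^{(j)},v\rangle$. Then $U-U_j$ equals $\langle\xi_j,v\rangle$ plus the error in (a6).

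For the first term, the uniform boundedness of $\Gamma_n$ on $\mathcal B$ gives

$$n\,\mathrm E\langle\xi_j,v\rangle^2=\mathrm E\,\Gamma_n(v)^2\le CR^2/m_n^2 .$$

For the second, $\|z\|^2\le|D|$, and $n\,\mathrm E\|z\|^2\le A|D|$ by the choice of $m(x)$. Hence, by (3),

$$n\,\mathrm E\big[\|z\|^2\|\Delta_j\|^2\big]\le A|D|+|D|\,n\,\mathrm E[\|\Delta_j\|^2;\|\Delta_j\|>1]\le CA .$$

Thus $\operatorname{Var}U\le CAR^2/m_n^2\to0$, uniformly in $k$. Combine this with (a2), (a5) and the equicontinuity of the $\Theta_n$. Letting $n\to\infty$, and then $A,R\to\infty$, proves the lemma. ∎

PROOF OF LEMMA 4. The trigonometric partial sum operators have norm at most $Cr$ on $L_r$ for $r\ge2$ ([16], Chapter VII). Hence $\int e^{c|P_nh|}\le C$ for some $c>0$, all $n$ and all $|h|\le1$. For $a\ge3$ and real $v$,

$$av^2\le C\big(a\log^2a+e^{3c|v|/4}\big),$$

as one sees by separating the cases $c|v|\le2\log a$ and $c|v|>2\log a$. Hölder's inequality now gives

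$$\eta(L)\le C\int_{\{f>L\}}f\log^2f+C|\{f>L\}|^{1/4}\to0 ,$$

which is (A2).

Fix $t\in(0,1)$ and real $s,s'$. Put $k=[nt]$, $x=y+s/d$ and $x'=y+s'/d$. With $\rho_d(u)=\sin(\pi u)/\{d\sin(\pi u/d)\}$,

$$\frac1d\,\mathrm EK_n(x,X)K_n(x',X)=\int_{-d/2}^{d/2}\rho_d(s-u)\rho_d(s'-u)f(y+u/d)\,du .$$

The function $\rho_d(s-\cdot)\mathbf 1_{[-d/2,d/2]}$ converges pointwise to $\rho(s-\cdot)$. Both have norm one in $L_2(\mathbb R)$, so it also converges in that space. Therefore the displayed expression tends to $f(y)\rho(s-s')$ in $L_1(dy)$.

In the same sense, $\mathbf 1_D(x)\to\mathbf 1_D(y)$, $b_n(x)/\sqrt d\to0$ and $\mathrm Ef_n(x)/\sqrt d\to0$. The last holds because $\int|\mathrm Ef_n|=O(\log d)$. The summands of $S/\sqrt d$ are bounded by $2\sqrt{d/n}\to0$.

Let $Y'$ be obtained from $Y$ by resampling $X_{k+1},\dots,X_n$. For $x,x'\in D$,

$$\mathrm Eg_k(x)g_k(x')=\mathrm E[\operatorname{sgn}Y(x)\operatorname{sgn}Y'(x')].$$

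Apply the bivariate central limit theorem along subsequences on which the preceding limits hold for almost every $y$. The arcsine formula for the signs of two normal variables gives, in measure in $y$,

$$\mathrm Eg_k(x)g_k(x')\to\mathbf 1_D(y)R_t(s-s'),\qquad R_t=\frac2\pi\arcsin(t\rho).\tag{a7}$$

The same argument gives $\mathrm Eg\to0$ in measure, so $\|\mathrm Eg\|\to0$. The linear functionals $h\mapsto\int\ell_nfP_nh$ are uniformly equicontinuous on $\mathcal B$ by (4). Their values at $g_0,\dots,g_n$ have a common mean which tends to zero, and their variances tend to zero uniformly by Lemma 3. This proves (9).

For a real even Schwartz function $\alpha$, put $T_\alpha h(y)=\int\alpha(s)h(y+s/d)\,ds$ and $\hat\alpha(u)=\int\alpha(s)e^{2\pi ius}ds$. Note that $R_t\in L_2(\mathbb R)$. For bounded $w$, (a7) and dominated convergence give

$$\mathrm E\int_I(T_\alpha g_k)^2w\to\int_Dw\cdot\int\hat\alpha^2\hat R_t .\tag{a8}$$

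The operator $T_\alpha$ multiplies the $j$th complex Fourier coefficient by $\hat\alpha(j/d)$. The operator $P_n$ multiplies it by $\chi(j/d)$, where $\chi=\hat\rho=\mathbf 1_{[-1/2,1/2]}$.

Choose $\alpha,\alpha_1$ with $|\hat\alpha-\chi|\le\hat\alpha_1\le1$ and with $\hat\alpha_1$ supported within $\varepsilon$ of $\pm1/2$. By Parseval's identity and (a8) for $\alpha_1$,

$$\limsup_n\mathrm E\int_I(P_ng_k-T_\alpha g_k)^2\le\int\hat\alpha_1^2|\hat R_t|\le C\sqrt\varepsilon .$$

Letting $\varepsilon\to0$ in (a8), we find

$$\mathrm E\int_I(P_ng_k)^2w\to\int_Dw\cdot\int\rho R_t .$$

Take $w=f\mathbf 1_{\{f\le L\}}$, let $L\to\infty$ using (A2), and apply (9) with $\ell_n=1$. This gives $\mathrm E\,\Gamma_n(g_{[nt]})^2\to\int\rho R_t$. Finally, by (2) and bounded convergence,

$$\mathrm EM_n(g)^2\to\frac2\pi\int_{-\infty}^\infty\int_0^1\rho\arcsin(t\rho)\,dt\,ds=\tau^2 .\qquad∎$$
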